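# Limits of the Strengthened LP for the Active Time Problem: Lasserre Lower Bounds and Exact Gaps for Nested and Separated Instances

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how far linear programming relaxations of the active time problem can be improved. In this problem, preemptive jobs with integral windows and lengths share a machine that runs at most $g$ jobs per time slot, and the number of slots used is to be minimized. Călinescu and Wang added ceiling constraints to the natural LP and conjectured that the resulting integrality gap is $5/3$.

We determine this gap for two classes of instances. If the windows are nested, the gap is exactly $3/2$, and our rounding improves the approximation ratio $9/5$ of Cao et al. If distinct values among the release times and deadlines differ by at least 4, the gap is exactly $5/3$.

We also show that $n^{\Omega(1)}$ levels of the Lasserre hierarchy lower neither value, where $n$ is the number of jobs. After that many levels the natural LP still has gap 2, and the strengthened LP has gap at least $7/4$ on unrestricted instances. We do not determine its exact gap on unrestricted instances.

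## 1 Introduction

A device that serves several jobs at once often draws the same power however many jobs it serves. Energy is then saved by packing the work into few time slots. Chang, Gabow and Khuller [3] introduced this model as the active time problem. For jobs with one window each, Chang, Khuller and Mukherjee [4] rounded the natural LP within a factor of 2 and showed that its integrality gap is 2. Kumar and Khuller [5] obtained the same ratio greedily, and Saha and Purohit [11] proved NP-completeness. Călinescu and Wang [1] gave another rounding with ratio 2 and proposed a strengthened LP, which has one ceiling constraint for each time interval. They showed that its gap is at least $5/3$ and conjectured that this is tight. Later, Cao et al. [2] gave a $9/5$-approximation for nested windows, and showed that the gap of the strengthened LP on nested instances is at least $3/2$.

In this paper, we prove lower bounds that survive lift-and-project, and we match two of them by rounding algorithms. An instance is *separated* if distinct values among its release times and deadlines differ by at least 4. Each entry below holds both for the LP itself and after $n^{\Omega(1)}$ Lasserre levels.

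| Relaxation | Instances | Integrality gap |
|---|---|---|
| natural LP | nested and separated | exactly $2$ |
| strengthened LP | nested | exactly $3/2$ |
| strengthened LP | separated | exactly $5/3$ |
| strengthened LP | unrestricted | at least $7/4$ |

So the conjecture of [1] is true for separated instances, but not without a restriction. The lower bounds persist when a bound on the objective is added before lifting. The bound $3/2$ also persists when every valid interval constraint with a bounded right-hand side is added.

Section 2 states the relaxations. Section 3 proves the lower bounds, by embedding the Min Knapsack constraint whose difficulty for the Lasserre hierarchy was shown in [6, 7]. Section 4 treats separated instances, using time marks as in [1] and groups of three as in [2]. Section 5 treats nested instances, starting from the LP transformation of [2].

## 2 Formulation

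We are given a set $J$ of $n$ jobs, a capacity $g$, and time slots $\mathcal T=\{1,\dots,T\}$. Job $j$ has an integral release time $r_j$, deadline $d_j$ and length $p_j\ge1$. It must run in $p_j$ distinct slots of its *window* $I_j=\{r_j+1,\dots,d_j\}$. An open slot runs at most $g$ jobs, and OPT is the minimum number of open slots. We assume that the instance is feasible, that $\min_j r_j=0$, and that $\max_j d_j=T$.

An instance is *nested* if any two windows are disjoint or one contains the other. For $I\subseteq\mathcal T$, we write $x(I)=\sum_{t\in I}x_t$ and $J(I)=\{j: I_j\subseteq I\}$.

**Linear Programming Formulation.** The *natural LP* has variables $x_t$ for $t\in\mathcal T$ and $y_{jt}$ for $t\in I_j$. It minimizes $x(\mathcal T)$ subject to

$$\sum_{t\in I_j}y_{jt}=p_j\quad\forall j,\tag{1}$$
$$\sum_j y_{jt}\le g\,x_t\quad\forall t,\tag{2}$$
$$0\le y_{jt}\le x_t,\qquad 0\le x_t\le1.\tag{3}$$

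Let $p_j(I)=\max\{0,\,p_j-|I_j\setminus I|\}$. The *strengthened LP* of [1], in the form restated in [2], adds the *ceiling constraints*

$$x(I)\ge\Big\lceil \tfrac1g\sum_j p_j(I)\Big\rceil\quad\text{for every interval } I\subseteq \mathcal T.\tag{4}$$

Our algorithms use only the following consequence of (4):

$$\sum_{j\in J(I)}p_j\le g\lfloor x(I)\rfloor.\tag{5}$$

**Fact 1** ([4], by integrality of flows). If $(x,y)$ satisfies (1)–(3) and $x$ is integral, then a schedule on the slots with $x_t=1$ exists. One maximum flow computation finds it.

**The Lasserre Hierarchy.** A *level-$d$ solution* [8] of a linear system in 0/1 variables is a linear functional $\mathbb E$ on polynomials with the following properties:

- $\mathbb E[1]=1$, and $\mathbb E$ respects the equations and the identities $z^2=z$.
- $\mathbb E[q^2]\ge0$ whenever $\deg q\le d+1$.
- For each inequality $h\ge0$ of the system,

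$$\mathbb E[q^2h]\ge0\quad\text{whenever }\deg q\le d.\tag{6}$$

Its value is $\mathbb E[x(\mathcal T)]$. Our functionals are true expectations over 0/1 vectors that satisfy (1), so only (6) needs a proof. The hierarchy dominates those of Sherali–Adams and Lovász–Schrijver [9].

## 3 Lower Bounds

We call an inequality *valid* if every feasible schedule satisfies it.

**Theorem 1.** Let $d,k\ge1$ be integers. In each case below there are an instance with $\mathrm{poly}(d,k)$ jobs and slots, and a number $B$ with $\mathrm{OPT}\ge \rho B/(1+10/d)$, such that the stated constraints together with $x(\mathcal T)\le B$ have a level-$d$ solution.

- (a) The natural LP, on a nested and separated instance, with $\rho=2$.
- (b) The strengthened LP with all valid inequalities $x(I)\ge b$, where $I$ is an interval and $b\le k$, on a nested and separated instance, with $\rho=3/2$.
- (c) The strengthened LP, on a separated instance, with $\rho=5/3$.
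- (d) The strengthened LP, on an unrestricted instance, with $\rho=7/4$.

Here is an overview. We start from an integral assignment that overloads a few slots. With small probability we open some further slots, and each of them removes far more than the overload. Polynomials of low degree cannot separate this distribution from a feasible one.

By increasing $k$ and $d$, we may assume that $k$ is even and $d\ge k$. Put

$$D=d+1,\qquad N=D^2,\qquad P=D^5+1.$$

Define a random vector $\xi\in\{0,1\}^N$ as follows. For each $i=1,\dots,D$, with probability $4/D^4$ it is a uniformly random vector with exactly $i^2$ ones. With the remaining probability it is zero. Let $|\xi|$ be its number of ones.

The next lemma is a version of the Min Knapsack lower bounds [6, 7]. Its proof uses symmetrization and interpolation at the squares, as in [12].

**Lemma 1.** We have $\mathbb E|\xi|\le4/D$. Moreover, $\mathbb E[q(\xi)^2(P|\xi|-1)]\ge0$ whenever $\deg q\le d$.

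*Proof.* First, $\mathbb E|\xi|=4D^{-4}\sum_{i\le D}i^2\le4/D$.

Let $\bar q(m)$ be the average of $q$ over the vectors with $m$ ones. A multilinear monomial of degree $a$ has average $\binom ma/\binom Na$, so $\bar q$ is a polynomial of degree at most $d$. Lagrange interpolation gives $\bar q(0)=\sum_{i=1}^D\lambda_i\bar q(i^2)$, where

$$|\lambda_i|=\prod_{l\le D,\ l\ne i}\frac{l^2}{|l^2-i^2|}=\frac{2\,(D!)^2}{(D-i)!\,(D+i)!}\le2.$$

By Cauchy–Schwarz, $\bar q(0)^2\le4D\sum_i\bar q(i^2)^2$. By Jensen's inequality,

$$\mathbb E[q^2(P|\xi|-1)]\ \ge\ -\bar q(0)^2+(P-1)\frac4{D^4}\sum_i\bar q(i^2)^2\ \ge\ 0.\qquad\square$$

**Definition 2 (Gadget).** A *gadget* is an instance with a set $S$ of *base slots* and an assignment of each job $j$ to $p_j$ distinct slots of $S\cap I_j$. If a base slot $v$ receives $g+o_v>g$ jobs, we require:

- $Po_v\le g$;
- a *pool* $\Pi_v$ of $N$ slots outside $S$, disjoint from the other pools;
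- at least $NPo_v$ jobs assigned to $v$ whose windows contain $\Pi_v$.

**Lemma 2.** Place $M=D^4$ copies of a gadget one after another, and let $B=M|S|(1+10/D)$. Then one level-$d$ solution satisfies (1)–(3), the inequality $x(\mathcal T)\le B$, and every inequality $x(I)\ge b$ for which $I$ contains at least $b$ base slots.

*Proof.* Give each pool an independent copy of $\xi$. Set $x_t=1$ on base slots, $x_t=\xi_t$ on pools, and $x_t=0$ elsewhere. To each $t\in\Pi_v$, dedicate $Po_v$ of the jobs from Definition 2, using disjoint sets for different $t$. For such a job set $y_{jt}=\xi_t$ and $y_{jv}=1-\xi_t$. The rest of the assignment is unchanged.

Every variable is now an affine function of at most one pool. All constraints hold in every outcome, except (2) at overloaded base slots and the bound on $x(\mathcal T)$. At an overloaded slot $v$, the slack of (2) is $o_v(P|\xi|-1)$. Conditioning on the other pools and applying Lemma 1 gives (6).

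It remains to treat the bound on $x(\mathcal T)$. Let $Y_i\le N$ be the number of open slots in pool $i$, and let $q_i$ be the average of $q$ over pool $i$. Since $q$ is a sum of functions of at most $d$ pools each, the Efron–Stein decomposition [10, Chapter 8] gives

$$\sum_i\mathbb E[(q-q_i)^2]\le d\,\mathbb E[q^2].$$

Also $q^2\le2q_i^2+2(q-q_i)^2$, the function $q_i$ is independent of $Y_i$, and $\mathbb E[q_i^2]\le\mathbb E[q^2]$. There are at most $M|S|$ pools, so

$$\mathbb E\Big[q^2\sum_iY_i\Big]\le\Big(\frac{8M|S|}D+2Nd\Big)\mathbb E[q^2]\le\frac{10M|S|}D\,\mathbb E[q^2].$$

Since $x(\mathcal T)=M|S|+\sum_iY_i$, this is (6). $\square$

*Proof of Theorem 1.* In each case we give a gadget with optimum at least $\rho|S|$ and apply Lemma 2. For the ceiling constraints it suffices to check $\sum_jp_j(I)\le g|S\cap I|$ in one copy, because both sides add over copies.

A *box* is a run of $2N+1$ slots. Its middle slot is a base slot, and its last $N$ slots serve as a pool if one is needed. A unit job *of* a box has length 1 and the box as its window. In (a)–(c) we take $g=2NP$ and assign each job to all base slots in its window. These instances are separated.

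**(a)** Take one box with $g+1$ unit jobs, as in the gap example of [4]. Then $|S|=1$, the overload is 1, and the optimum is 2.

**(b)** We modify the example of [2]. Take $k$ boxes. The first has one unit job, and each of the others has $g$ unit jobs. One long job of length $k$ spans all boxes. All overloads equal 1.

Every box needs an open slot. If a box other than the first has $c$ open slots, the long job gets at most $2(c-1)$ of them. With $k+e$ open slots in total we therefore need $1+2e\ge k$. Since $k$ is even, the optimum is at least $3k/2$.

Suppose an interval $I$ contains all $k$ base slots of a copy. Then every inequality $x(I)\ge b$ with $b\le k$ holds. The ceiling condition holds in that copy, because its total work is $(k-1)g+k+1\le kg$.

Suppose instead that $I$ misses a base slot of a copy. Then it misses $N+1\ge k+1$ slots of that box. Run the unit jobs of each box in one slot, chosen outside $I$ if possible, and run the long job in $k$ further slots outside $I$. This schedule uses at most $|S\cap I|$ slots of $I$ in that copy, which implies the ceiling condition there. If $I$ misses a base slot of every copy, these schedules together show that each valid inequality $x(I)\ge b$ holds for the base slots.

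**(c)** This gadget and the next keep an idea from the example of [1], namely a nearly empty slot between full ones. Take three boxes with $g$, $1$ and $g$ unit jobs. Add three long jobs:

- one of length 2 spanning boxes 1 and 2;
- one of length 2 spanning boxes 2 and 3;
- one of length 3 spanning all boxes.

Both outer base slots have overload 2.

Every box needs an open slot, and an outer box with only one open slot is filled by its unit jobs. Suppose four slots suffice. If box 2 has two of them, the job of length 3 does not fit. If an outer box has two, the job of length 2 on the other side does not fit. So the optimum is at least 5.

If $I$ misses the middle base slot, it misses at least $N+1\ge 5$ slots of box 2, so the long jobs have $p_j(I)=0$. If $I$ contains it, the long jobs and the middle unit job contribute at most $8\le g$. In both cases the other unit jobs contribute at most $g$ for each outer base slot in $I$.

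**(d)** Arrange the slots as

$$\Pi_1,\ v,\ w,\ \Pi_2,\ e,\ \Pi_3,\ u,\ \Pi_4,$$

where each $\Pi_i$ has $N$ slots and $S=\{v,w,e,u\}$. Let $C=NP$ and $g=C(2C+1)+1$. There are $C+1$ long jobs of length 4 whose window runs from $v$ to $u$. The unit jobs are as follows.

| Window | $\Pi_1\cup\{v\}$ | $\{v\}$ | $\{v,w\}$ | $\{w\}$ | $\{e\}$ | $\{u\}$ | $\{u\}\cup\Pi_4$ |
|---|---|---|---|---|---|---|---|
| Number | $g-1$ | $1$ | $C$ | $g-C$ | $1$ | $1$ | $g-1$ |

Assign the jobs with window $\{v,w\}$ to $v$, and every other job to all base slots in its window. Then $o_v=2C+1$, $o_w=1$ and $o_u=C+1$. Definition 2 holds with pools $\Pi_1$, $\Pi_2$ and $\Pi_4$, using unit jobs for $v$ and $u$ and long jobs for $w$.

The unit jobs with windows inside $I$, other than the one at $e$, number at most $g|I\cap\{v,w,u\}|$. If $e\notin I$, then $I$ misses $\Pi_2$ or $\Pi_3$, so the long jobs have $p_j(I)=0$. If $e\in I$, the remaining jobs contribute at most $1+4(C+1)\le g$. Hence the ceiling condition holds.

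Every schedule opens all four base slots. The long jobs need $4C+4$ units of work, and they can obtain the following.

- From $e$, and from each open slot of $\Pi_2\cup\Pi_3$: at most $C+1$ units.
- From $u$: nothing unless a slot of $\Pi_4$ is open, and then at most $C+1$ units.
- From $v$ and $w$ together: nothing unless a slot of $\Pi_1$ is open, and then at most $(C+1)+C$ units.

With at most two slots besides $S$, the total is at most $2(C+1)+(2C+1)=4C+3$. So the optimum is at least 7. $\square$

## 4 LP Rounding for Separated Instances

**Theorem 2.** On a separated instance, any solution $(x,y)$ of the strengthened LP can be rounded to a schedule with at most $\frac53\lfloor x(\mathcal T)\rfloor$ open slots.

The rounding opens one slot for each unit of accumulated active time, and an additional slot beside most of them. Constraint (5) lets us omit about one additional slot in three.

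Let $X_t=x_1+\dots+x_t$. Identify slot $t$ with the real interval $(X_{t-1},X_t]$ and spread its work evenly over that interval. A real interval of length $\ell$ then carries at most $\ell$ work of any one job and at most $g\ell$ work in total. The *marks* are the integers $1,\dots,\lfloor X_T\rfloor$, and the *cells* are the intervals $(i-1,i]$.

**Lemma 3.** The work of each job can be sent to marks in its window so that each mark receives at most 1 from that job, and the work in each cell goes to endpoints of that cell.

*Proof.* Since $x(I_j)\ge p_j$, the window contains $m\ge p_j$ marks. The job has work only in the $m+1$ cells incident to these marks, and at most 1 in each. Any proper subset of these cells is incident to at least as many of the $m$ marks as it has cells. All the cells together carry $p_j\le m$ work. The claim follows from Hall's condition for flows. $\square$

In particular, any $m$ consecutive marks receive at most $(m+1)g$ work in total.

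**Definition 3.** The release times and deadlines cut $\mathcal T$ into *segments*, each with at least 4 slots. Let $m_u$ be the number of marks in segment $u$, so that $m_u\le|u|$.

- A segment is *saturated* if $m_u=|u|$.
- A *block* is a maximal run of consecutive saturated segments.
- A *guard* is an unsaturated segment adjacent to a block.
- Any other unsaturated segment with $m_u\ge1$ is *ordinary*.

Every window is a union of segments. Spreading work evenly shows that $c$ open slots of a segment can hold any workload with at most $c$ per job and at most $gc$ in total.

**Algorithm 1 (Rounding Scheme for Separated Instances)**

1. Let $\beta$ be the number of blocks. They divide the ordinary segments into $\beta+1$ lists in time order, some possibly empty. Put a dummy at the front of the first list and another at the end of the last list. A dummy is counted as having one mark, but it has no slots and no work.
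2. While a list has at least three members, look at its second member. If that member has exactly one mark, call it *frugal* and remove the first three members as a group. Otherwise remove the first two as a group.
3. Open all slots of every block, and one slot in each frugal segment. Open $m_u+1$ slots in every guard $u$ and in every other ordinary segment $u$.

**Lemma 4.** Algorithm 1 opens at most $\frac53\lfloor X_T\rfloor$ slots.

*Proof.* Let $m$ be the number of marks in ordinary segments. Each removed group has at least three marks and exactly two members that are not frugal. At most two members remain in each list, and their number is at most $2/3$ plus two thirds of their marks. The dummies are never frugal. So the number of ordinary segments that are not frugal is at most

$$\tfrac23(m+2)+\tfrac23(\beta+1)-2=\tfrac23(m+\beta).$$

There are at most $2\beta$ guards, and each block has at least 4 marks. Beyond one slot per mark, we therefore open at most $\frac23(m+4\beta)\le\frac23\lfloor X_T\rfloor$ slots. $\square$

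**Lemma 5.** The slots opened by Algorithm 1 admit a feasible fractional assignment.

*Proof.* Work that the LP places in a block stays where it is. This is feasible because the whole block is open. All other work goes to the segment of its mark from Lemma 3, with one exception: if that mark lies in a block, the work goes to the guard on the side from which it came. That guard lies in the job's window.

*Guards.* A guard $u$ adjacent to two blocks receives only its own LP work, and $x(u)<m_u+1$. Now let $u$ be adjacent to one block, say on its right, and let $i$ be the first mark of that block. The guard receives only work sent to the marks $i-m_u,\dots,i$, and this work lies in $(i-m_u-1,i]$. So it receives at most $m_u+1$ per job and at most $g(m_u+1)$ in total. The other side is symmetric.

*Ordinary segments.* An ordinary segment $u$ receives at most $m_u$ per job and a total $L_u\le g(m_u+1)$. Hence only frugal segments can be overloaded.

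Let $v$ be frugal with $L_v>g$, and let $u,v,w$ be its group. Their marks are consecutive. If $u$ or $w$ is a dummy, there is no mark at all on that side of $v$.

Let $I$ consist of $v$ and the runs of unmarked segments on both sides of it. Since $I$ has only one mark, $x(I)<2$. By (5), the jobs of $J(I)$ have total length at most $g$. So at least $L_v-g$ of the work in $v$ belongs to jobs whose windows contain $u$ or $w$. Move exactly $L_v-g$ of that work to these two segments.

Each job now has at most $m_u+1$ work in $u$. The marks of $u$ and $v$ are $m_u+1$ consecutive marks, so the total in $u$ is at most

$$L_u+L_v-g\le g(m_u+2)-g=g(m_u+1).$$

The same holds for $w$. The groups are disjoint, so these moves do not interfere. $\square$

Theorem 2 follows from Lemmas 4 and 5 and Fact 1.

## 5 LP Rounding for Nested Instances

**Theorem 3.** On a nested instance, one can find in time polynomial in $n$ and $T$ a schedule whose number of open slots is at most $3/2$ times the optimum of the strengthened LP.

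Here is an overview. We open the slots with $x_t=1$ and select about half of them. Each selected slot is granted an extra slot nearby, and jobs use the extra slots to leave overloaded slots that were not selected. A counting argument suffices in windows with fractional mass at least $1/3$. The other windows have no budget to spare, so there we pair the slots and choose carefully within each pair.

**Transforming the LP Solution.** We keep (1)–(3), and for each window $W$ only the constraint $x(W)\ge\lceil\sum_{j\in J(W)}p_j/g\rceil$. This relaxes the strengthened LP and still gives (5) for windows.

Give the slots distinct ranks $\pi(t)$, in nondecreasing order of the number of windows that contain them. Among the optimal solutions, choose $(x,y)$ to maximize $\sum_t\pi(t)x_t$. This pushes mass into smaller windows, as in [2]. Put

$$S=\{t:x_t=1\},\qquad k(W)=|S\cap W|,\qquad f(W)=x(W)-k(W).$$

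**Lemma 6.** Every window $W$ has $k(W)\ge1$ and $f(W)\le k(W)$.

*Proof.* Let $t$ be a fractional slot, and let $W_t$ be the smallest window containing it. Suppose $W_t$ has another fractional slot $t'$. Every window containing $t$ contains $t'$.

If $\pi(t')>\pi(t)$, move a little of $x_t$ to $t'$, together with a proportional part of its work. Otherwise $t$ and $t'$ lie in the same windows, and we move mass from $t'$ to $t$. Either move is feasible and contradicts the choice of $x$.

So $t$ is the only fractional slot of $W_t$, and therefore the windows $W_t$ are disjoint. Each contains a slot of $S$, because $x(W_t)\ge1$. This gives $f(W)\le k(W)$. Since $x(W)\ge1$, it also gives $k(W)\ge1$. $\square$

**Lemma 7.** If $f(I_j)<1$, there are numbers $\delta_{jv}\ge0$ for $v\in S\cap I_j$ such that $s_{jv}:=y_{jv}+\delta_{jv}\le1$ and $\sum_vs_{jv}=p_j$. They satisfy $\sum_v\delta_{jv}\le f(I_j)$. If $f(I_j)<1/3$, we can also ensure $\delta_{jv}\le y_{jv}/2$.

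*Proof.* The first claim holds because $p_j\le\lfloor x(I_j)\rfloor=k(I_j)$. The sum of the $\delta_{jv}$ is the LP work of $j$ outside $S$, which is at most $f(I_j)$.

For the last claim we need $\sum_v\min\{1,\frac32y_{jv}\}\ge p_j$. Suppose exactly $m<p_j$ of these terms equal 1. The remaining $y_{jv}$ sum to at least $p_j-m-\frac13\ge\frac23(p_j-m)$, which is enough. $\square$

We fix these numbers, with the last property whenever it applies. A sum over jobs at a slot $v$ always ranges over jobs whose windows contain $v$.

**Definition 4.** A slot $v\in S\cap W$ is *overloaded in $W$* if either $f(W)\ge1$, or $f(W)<1$ and $\sum_{j\in J(W)}s_{jv}>g$. A window $W$ is *small* if $f(W)<1/3$ or no slot is overloaded in it. Otherwise it is *large*. A job is small or large according to its window.

A slot overloaded in $W$ is overloaded in every window containing $W$. Small windows have $f<1$, and their subwindows are small.

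**Fact 5.** If $f(W)<1$, some slot of $S\cap W$ is not overloaded in $W$.

Indeed, (5) gives $\sum_v\sum_{j\in J(W)}s_{jv}\le g\,k(W)$, and $k(W)\ge1$.

For a small window $W$, let $\Delta_v(W)=\sum_{j:I_j\subsetneq W}\delta_{jv}$. The algorithm builds a set $U\subseteq S$ of selected slots. Let $h(W)$ be the current number of slots that are overloaded in $W$ and not in $U$.

**Algorithm 2 (Rounding Scheme for Nested Instances)**

1. Process the small windows $W$ in order of increasing size.
   - While two unpaired slots are overloaded in $W$, join them into a *double pair*. Its *owner* is the one with the larger $\Delta_v(W)$, with ties broken arbitrarily.
   - If one unpaired overloaded slot remains and $S\cap W$ has another unpaired slot, join the two into a *single pair*. Its owner is the overloaded slot.

   Let $U$ be the set of owners.
2. Process the large windows $W$ in order of increasing size. While $|U\cap W|<f(W)+h(W)$, add to $U$ a slot counted by $h(W)$.
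3. Open $S$. For each $u\in U$ in turn, take the smallest window that contains $u$ and still has a closed slot. If there is one, open one of its closed slots. We call these slots *extra*.

Call a window *complete* if all its slots are open at the end. By Step 3, an incomplete window $W$ contains at least $|U\cap W|$ extra slots. Later additions to $U$ never increase $h(W)$, so at the end

$$|U\cap W|\ge f(W)+h(W)\quad\text{for every large }W.\tag{7}$$

**Lemma 8.** Step 2 can always be carried out, and $|S|+|U|\le\frac32x(\mathcal T)$.

*Proof.* Suppose $W$ is large and $h(W)=0$. If $f(W)\ge1$, then $|U\cap W|=k(W)\ge f(W)$. Otherwise $W$ has an overloaded slot, so $|U\cap W|\ge1>f(W)$. In both cases the loop has ended, which proves the first claim.

For the second claim we show

$$|U\cap W|\le\tfrac12k(W)+\tfrac32f(W)\tag{8}$$

for each maximal small window after Step 1, and for each large window just after it is processed. A maximal small window satisfies (8) because its pairs are disjoint. If nothing is added at a large window, (8) follows by summing over its maximal proper subwindows.

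Otherwise, write $k=k(W)$ and $f=f(W)$. Let $c$ be the value of $|U\cap W|$ before the last addition, so that $c<f+h(W)$ at that moment.

- If $f\ge1$, then $h(W)=k-c$. Hence $c+1<\frac{k+f}2+1\le\frac k2+\frac{3f}2$.
- If $f<1$, then every slot of $U\cap W$ is overloaded in $W$, and Fact 5 gives $h(W)\le k-1-c$. So $2c<k-1+f$, and integrality gives $2c\le k-1$. Since $W$ is large, $f\ge1/3$. Hence $c+1\le\frac k2+\frac12\le\frac k2+\frac{3f}2$.

Summing (8) over the maximal windows proves the lemma. $\square$

**Job Assignment.** We first define the amount $a_{jv}$ that job $j$ places in a slot $v\in S\cap I_j$.

For a double pair formed at $W$, with owner $u$ and other slot $w$, put

$$Y=\sum_{j\text{ small},\ I_j\supseteq W}y_{jw},\qquad \theta=\min\{1,\Delta_w(W)/Y\},$$

with $\theta=1$ if $Y=0$. Thus $\theta Y\le\Delta_w(W)$, with equality if $\theta<1$.

**Definition 6.** For a *large job*, set $a_{jv}=0$ if $I_j$ is incomplete, $v\notin U$, and $v$ is overloaded in $I_j$. Otherwise set $a_{jv}=y_{jv}$.

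For a *small job with a complete window*, set $a_{jv}=y_{jv}-\delta_{jv}$ if $f(I_j)<1/3$. Otherwise set $a_{jv}=y_{jv}$.

For a *small job with an incomplete window*, use the first rule that applies.

- (R1) If $v$ owns a pair formed at $W$, and either $I_j\subsetneq W$, or $I_j=W$ and the pair is single, set $a_{jv}=y_{jv}-\delta_{jv}$.
- (R2) On a double pair $u,w$ with owner $u$, formed at $W\subseteq I_j$, set $a_{jw}=(1-\theta)y_{jw}$ and $a_{ju}=y_{ju}+\theta s_{jw}\delta_{ju}$.
- (R3) If $v$ is overloaded in $I_j$ and is not an owner, set $a_{jv}=0$.
- (R4) Otherwise set $a_{jv}=s_{jv}$.

Finally, if $v$ entered $U$ in Step 2, replace each $a_{jv}$ by $\min\{a_{jv},y_{jv}\}$.

Pairs are formed only in small windows that have an overloaded slot. It follows that every small window containing a paired slot has $f<1/3$. By Lemma 7, $0\le a_{jv}\le s_{jv}$ for small jobs. Clearly $0\le a_{jv}\le y_{jv}$ for large jobs.

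**Lemma 9.** For every $v\in S$ we have $\sum_ja_{jv}\le g$.

*Proof.* Recall that $\sum_jy_{jv}\le g$. This settles the slots that entered $U$ in Step 2. At an owner, a small job with a complete window places no more than (R1), (R2) or (R4) would prescribe, so we may use those rules as upper bounds.

*The owner $v$ of a single pair formed at $W$.* The jobs of $J(W)$ place $\sum_{j\in J(W)}\delta_{jv}$ less than in the LP. The other jobs exceed their LP amounts by at most

$$\sum_{j\notin J(W),\ j\text{ small}}\delta_{jv}\ \le\sum_{j\notin J(W)}y_{jv}\ \le\ g-\sum_{j\in J(W)}y_{jv}\ <\sum_{j\in J(W)}\delta_{jv}.$$

The last inequality holds because $v$ is overloaded in $W$.

*The owner $u$ of a double pair $u,w$ formed at $W$.* The jobs with $I_j\subsetneq W$ place $\Delta_u(W)$ less than in the LP. For the other small jobs, $s_{jw}\le\frac32y_{jw}$ and $\delta_{ju}\le\frac13$. So they exceed their LP amounts by at most $\theta Y/2\le\Delta_w(W)\le\Delta_u(W)$.

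*A slot $v\notin U$ that is overloaded in some complete window.* For every job at $v$, either its window is complete or $v$ is overloaded in it. In both cases $a_{jv}\le y_{jv}$.

*Any other slot $v\notin U$.* Consider the jobs in whose windows $v$ is not overloaded. They all belong to $J(W^*)$, where $W^*$ is the largest of these windows. They have $a_{jv}\le s_{jv}$, so together they place at most $g$.

The remaining jobs have incomplete windows. They place nothing, unless $v$ is the second slot of a double pair with $\theta<1$. If such a pair was formed at $W$, the total load of $v$ is at most

$$\sum_{j:I_j\subsetneq W}y_{jv}+\Delta_v(W)+(1-\theta)Y=\sum_{j:I_j\subsetneq W}y_{jv}+Y\le g.\qquad\square$$

The *remainder* of a small job $j$ is $p_j-\sum_va_{jv}=\sum_v(s_{jv}-a_{jv})$.

**Lemma 10.** The remainder of a small job is at most the number of extra slots in its window.

*Proof.* First let $I_j$ be complete. If $I_j\subseteq S$, all $\delta_{jv}$ vanish and the remainder is 0. Otherwise $I_j$ has an extra slot, and the remainder is at most $\max\{2/3,f(I_j)\}<1$.

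Now let $I_j$ be incomplete. It suffices to charge the terms $s_{jv}-a_{jv}$ to the slots of $U\cap I_j$, at most 1 to each. The final replacement in Definition 6 adds at most $\delta_{jv}\le1$ at a slot $v$ that entered $U$ in Step 2, and we charge this to $v$. We charge everything else to owners, using the values of (R1)–(R4).

- A double pair $u,w$ formed at $W\subseteq I_j$ contributes $\delta_{jw}+\theta y_{jw}+\delta_{ju}(1-\theta s_{jw})$. This is affine in $\theta$. At $\theta=0$ it equals $\delta_{jw}+\delta_{ju}\le1$. At $\theta=1$ it equals $s_{jw}+\delta_{ju}(1-s_{jw})\le1$. Charge it to $u$.
- A single pair formed at $I_j$ contributes $2\delta_{ju}\le1$ at its owner $u$, and 0 at its other slot. Charge it to $u$.
- A single pair formed at $W\subsetneq I_j$ contributes 0 at its owner and at most 1 at its other slot. Charge it to the owner. This charge is 0 if the other slot is not overloaded in $I_j$.
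- A slot $v$ that becomes an owner at a window $W\supsetneq I_j$ contributes $2\delta_{jv}\le1$. Charge it to $v$.

Any further contribution comes from a slot $v$ that is overloaded in $I_j$ and still unpaired after $I_j$ is processed. In that case $v$ is the only unpaired slot of $S\cap I_j$ at that time, and no single pair was formed at $I_j$.

By Fact 5, some slot $e\in S\cap I_j$ is not overloaded in $I_j$. It is already paired, so it must be the second slot of a single pair formed at some $W\subsetneq I_j$. The owner of that pair has charge 0 so far, and we charge $v$ to it. $\square$

**Lemma 11.** The slots opened by Algorithm 2 admit a feasible fractional assignment.

*Proof.* We place the work not covered by the $a_{jv}$ in the extra slots.

*Small jobs.* Let $W_0$ be a maximal small window. At each $v\in S\cap W_0$ with $\sum_{j\in J(W_0)}a_{jv}<\sum_{j\in J(W_0)}y_{jv}$, raise these $a_{jv}$ toward $s_{jv}$ until equality holds. The load of $v$ stays at most $g$, because the other jobs at $v$ are large and have $a_{jv}\le y_{jv}$. Remainders only decrease. Their sum over $J(W_0)$ is now at most the LP work of $J(W_0)$ in $W_0\setminus S$.

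By Lemma 10, each small job can spread its remainder over the extra slots of its window, with at most 1 in each.

Suppose $W_0$ has extra slots. Let $\lambda_z$ be the fraction of the total remainder of $J(W_0)$ placed in extra slot $z$. If that total is zero, choose any nonnegative $\lambda_z$ summing to 1. Also move to $z$ a fraction $\lambda_z$ of the LP work that each large job has in $W_0\setminus S$.

Slot $z$ now holds at most $g\lambda_zf(W_0)$ work in total, and at most $\lambda_zf(W_0)$ of each large job. Define its *room* to be $1-\lambda_zf(W_0)$, which is positive. Extra slots outside small windows have room 1.

*Large jobs.* We divide their unplaced work into *packets* of two kinds.

1. The work still in a slot $t\notin S$ is a packet of size $x_t$. Attach it to the smallest large window containing $t$.
2. The work removed from a slot $v\in S\setminus U$ by Definition 6 is a packet of size 1. Attach it to the smallest incomplete large window in which $v$ is overloaded.

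A packet of size $c$ has at most $c$ work per job and at most $gc$ in total. The window of each of its jobs contains the window to which it is attached. So it suffices to split each packet proportionally among the extra slots of that window, without exceeding any room.

Let $W$ be large. Add the sizes of the packets attached to $W$ or its subwindows, and the amounts $\lambda_zf(W_0)$ already used in $W$.

- If $W$ is incomplete, this sum is at most $f(W)+h(W)$. By (7), $W$ has at least that many extra slots.
- If $W$ is complete, no packet of the second kind occurs. The sum is then at most $f(W)\le|W\setminus S|$, which is the number of extra slots in $W$.

Hence, when we place the packets in order of increasing size of their windows, enough room is always left. Together with Lemma 9, this gives a feasible assignment. $\square$

Theorem 3 follows from Lemmas 8 and 11 and Fact 1.

**Running Time Analysis.** Algorithm 1 needs one LP solution. Algorithm 2 needs two LP computations, the second for the transformation. All remaining steps take time polynomial in $n$ and $T$. The fractional assignments of Lemmas 5 and 11 serve only the analysis, since one maximum flow computation finds the schedule.

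**Exact Gaps.** A level-$d$ solution projects to an LP solution of the same value, so Theorems 2 and 3 also bound the gap at every level. Combining them with Theorem 1 gives the following.

**Corollary 1.** The strengthened LP, and each level of its Lasserre hierarchy, has integrality gap exactly $3/2$ on nested instances and exactly $5/3$ on separated instances.

In the same way, Theorem 1(a) and the roundings of [1, 4] give gap exactly 2 for the natural LP at every level. The instances of Theorem 1 have size polynomial in $d$, so all four lower bounds hold up to $o(1)$ at level $n^{\Omega(1)}$.

On unrestricted instances, our results and [1, 4] only place the gap of the strengthened LP between $7/4$ and 2. We have also not determined whether the separation 4 in Theorem 2 can be lowered to 3 or 2.
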